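# Learning Products of Independent Random Variables in Any Finite Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P=X_1X_2\cdots X_n$ be a product of independent random elements of a finite group $G$. The group may be non-abelian, the factors may have different distributions, and $n$ is unrestricted. We determine the number of samples needed to learn $P$ to total variation distance $\epsilon$, up to factors polynomial in $\log|G|$ and $1/\epsilon$.

Suppose that each factor must be supported on a member of a given family of sets. Let $K$ count the conjugates of ratios $ab^{-1}$ with $a,b$ in a common member. Then $K\cdot\mathrm{poly}(\log|G|,1/\epsilon)$ samples suffice. If the sets together generate $G$, $K\ge2$ and $\epsilon$ is small, then $\Omega(K/\epsilon^2)$ samples are necessary. If instead every value of every factor has probability at least $\eta$, then $\mathrm{poly}(\log|G|,1/\eta,1/\epsilon)$ samples suffice for arbitrary supports. For example, any sequence of independent random swaps of $d$ cards can be learned from $\mathrm{poly}(d/\epsilon)$ samples. Our learners are not computationally efficient.

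These bounds come from a structure theorem, valid in every group, that shortens long products of independent variables. In its simplest case it says that a product of any number of fair two-valued variables, with Shannon entropy $H$, is within total variation distance $2H/\sqrt m$ of a product of at most $m$ such variables.

## 1 Introduction

We consider density estimation for random variables built from many independent parts. An algorithm *learns* a class of distributions to accuracy $\epsilon$ if, given independent samples from any member, it outputs with probability at least $9/10$ a hypothesis within total variation distance $\epsilon$ of that member.

Daskalakis, Diakonikolas, O'Donnell, Servedio and Tan [DDO+13] proved that a sum of $n$ independent variables on $\{0,\dots,k-1\}$ can be learned from $\mathrm{poly}(k/\epsilon)$ samples, however large $n$ is. The reason is that every such sum is close to a distribution with a short description. They also asked which more general summands allow this, and noted an obstruction from [DDS12]: if the $i$th summand lives on $\{0,i\}$, then $\Omega(n)$ samples are needed.

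Later work on this question has relied on central limit theorems, moment matching and Fourier analysis, all of which use commutativity. Many processes, however, compose their random steps in order. Card shuffles, switching networks and random linear reversible circuits are examples. We show that short descriptions do not depend on commutativity, and that in every finite group one parameter accounts for both the positive and the negative results.

### 1.1 Products of independent random group elements.

Let $G$ be a finite group and let $\mathcal A$ be a family of subsets of $G$. An *$\mathcal A$-product* is a product $X_1\cdots X_n$, of any length, of independent variables that are each supported on some member of $\mathcal A$. The probabilities are arbitrary. Define

$$\mathcal K=\{1\}\cup\{gab^{-1}g^{-1}:\ g\in G,\ \ a,b\text{ lie in a common member of }\mathcal A\},\qquad K=|\mathcal K|.$$

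We call a variable *$\eta$-balanced* if each value in its support has probability at least $\eta$. We call it *fair* if a fair coin chooses it from two group elements, which may be equal. A *fair product* is a product of independent fair variables. Random subproducts $g_1^{x_1}\cdots g_n^{x_n}$, with independent uniform bits $x_i$, are the standard example.

There are two elementary upper bounds. A histogram uses $O(|G|/\epsilon^2)$ samples, which is about $d!$ for permutations of $d$ cards. Counting parameters gives a bound that grows linearly with $n$. Large $n$ does not force $P$ to be nearly uniform, since the factors may be almost deterministic or may stay inside a subgroup for long stretches.

**The main learning result.** The true sample complexity is $K$, up to factors polynomial in $\log|G|$ and $1/\epsilon$.

**Theorem 1.1.** *[Main Learning Result] Let $G$ be a finite group, and let $\mathcal A$ and $K$ be as above.*

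1. *$\mathcal A$-products can be learned from $K\cdot\mathrm{poly}(\log|G|,1/\epsilon)$ samples. If arbitrary $\eta$-balanced factors are also allowed, then $K\cdot\mathrm{poly}(\log|G|,1/\eta,1/\epsilon)$ samples suffice.*
2. *Suppose that $\bigcup\mathcal A$ generates $G$, that $K\ge2$, and that $\epsilon$ is below an absolute constant. Then learning the class of all $\mathcal A$-products requires $\Omega(K/\epsilon^2)$ samples.*
3. *Fair products can be learned from $O(\log^3|G|/\epsilon^4)$ samples, with a hypothesis that is itself a fair product.*

*All polynomials and implied constants are absolute. No bound depends on the number of factors.*

Taking $\mathcal A$ empty in part 1 gives $K=1$. So without rare events, polylogarithmically many samples always suffice. Here are four other instances, in which $M$ is large and $d\ge3$.

| Group | Allowed supports | $K$ |
|---|---|---|
| $\mathbb Z_M$ | $\{0,\dots,k-1\}$ | $2k-1$ |
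| $\mathbb Z_M$ | $\{0,i\}$ for $1\le i\le N$ | $2N+1$ |
| $S_d$ | $\{1,\tau\}$ for each transposition $\tau$ | $\binom d2+1$ |
| $S_d$ | $\{(1\,2),\,(1\,2\cdots d)\}$ | $d\,(d-2)!+1$ |

The first two rows are the positive and negative examples discussed in [DDO+13]. The third row covers every network of independent random swaps. The fourth shows that a common support of size two, which is easy over the integers, can require almost $d!$ samples.

### 1.2 Prior work and our techniques.

For sums on $\{0,\dots,k-1\}$, the sample complexity was improved to $\tilde O(k/\epsilon^2)$ in [DKS16a]. There are extensions to sums of random basis vectors [DKT15, DDKT16, DKS16b], to sparse collective supports [DLS18], and to some families with unbounded support [KSZ22]. For general finite groups we know of no earlier improvement on the two elementary bounds.

Short representations are a familiar theme in computational group theory. Every group element has a straight-line program of length $O(\log^2|G|)$ over any generating set [BS84], and nearly uniform elements can be generated in polynomial time [Bab91]. Every Cayley graph also has a spectral sparsifier with polylogarithmically many generators [HLM+25]. These results concern a single element, the uniform distribution, and the quadratic form of one symmetric step. We need to approximate, in total variation, the outcome of an arbitrary sequence of different steps.

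Write $H(P)$ for Shannon entropy in nats, so that $H(P)\le\ln|G|$ when $G$ is finite.

**Theorem 1.2.** *[Main Structural Result] Let $G$ be any group, let $\mathcal K\ni1$ be a subset closed under conjugation, and let $0<\epsilon,\eta\le1$. Let $P=X_1\cdots X_n$, where the $X_i$ are independent and finitely supported. Suppose that each $X_i$ is $\eta$-balanced or has $ab^{-1}\in\mathcal K$ for all $a,b$ in its support. For $h\ge\max\{1,H(P)\}$, set*

$$q=\big\lceil\max\{4000h/\epsilon^2,\ 1/\eta\}\big\rceil,\qquad m=\lceil36h^2q^2/\epsilon\rceil .$$

*Then $P$ is $\epsilon$-close in total variation to a product $Y_1\cdots Y_m$ of independent variables, where each $Y_j$ is supported on $\mathcal KZ_j$ for some set $Z_j\subseteq G$ of size at most $q$.*

For fair factors we obtain a sharper statement, in which the approximation stays inside the class.

**Theorem 1.3.** *Let $P$ be a fair product in any group, and let $m\ge1$. There is a fair product $P'$ with at most $m$ factors such that*

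$$\mathrm{KL}(P'\,\|\,P)\le\frac{8H(P)^2}{m},\qquad\text{and hence}\qquad d_{\mathrm{TV}}(P',P)\le\frac{2H(P)}{\sqrt m}.$$

*It is obtained by cutting the factors into consecutive blocks and letting one coin determine all the coins in each block.*

Thus any shuffle of $d$ cards by independent fair factors, however long, is within $\epsilon$ of one that uses $O(d^2\log^2d/\epsilon^2)$ fair factors.

**The idea behind Theorems 1.2 and 1.3.** Multiplication by an independent group element never decreases entropy. Reading the product from the left therefore gives increments $\alpha_i\ge0$ that sum to $H=H(P)$. Reading it from the right gives increments $\beta_i\ge0$ with the same sum.

Now reveal whether two neighboring coins agree. This turns them into one coin. The product carries information about their agreement only if the prefix carries information about the first coin *and* the suffix carries information about the second. The cost is accordingly $O(\alpha_i\beta_{i+1})$. Among $s$ coins, some neighboring pair costs $O(H^2/s^2)$, and summing over $s>m$ proves Theorem 1.3. An estimate using only the prefix would give $H/s$, whose sum diverges.

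For general factors we adapt the light–heavy decomposition of [DDO+13]. A value is light if it has a noticeable effect on the distribution of the suffix. Few light values occur in a typical draw. We replace the heavy part of each factor by $q$ samples from it, again bounding the error with a product of a prefix term and a suffix term. We then merge neighbors into blocks that rarely contain two light values. Moving one light value to the front of its block conjugates it, which is where $\mathcal K$ appears.

Several ingredients have precedents.

- Entropy increments are a classical tool for random walks on groups [KV83, BDKY15].
- Correlating neighboring steps is the basic operation of [INW94, RV05]. It was analyzed for group products and related branching programs in [KNP11, Ste12, BRRY14, HPV21].
- Errors bounded by a left quantity times a right quantity appear, in spectral form, in [APP+23] and in the forward–backward analysis of [CDG25]. For integer sums they appear in [BX99].
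- Lemma 3.1 is a simple information-combining inequality of the kind used for polar codes [Ari09].
- Replacing a distribution by samples from it is soft covering [Wyn75].

Our contribution is the two-sided *entropy* analysis. It controls total variation with bounds polynomial in $\log|G|$, for products of unlimited length.

**The structure of our hypotheses.** The learner outputs the distributions of the $m$ variables $Y_j$ as explicit tables. A sample from the hypothesis costs $m$ table draws and $m-1$ multiplications.

### 1.3 Discussion: What can be improved?

Our learners search a cover, and take time exponential in their sample bound. Some computational obstacle is to be expected. Noisy parity distributions are sums of balanced variables in $\mathbb Z_2^d$, and learning them with a hypothesis that evaluates probabilities is as hard as learning parity with noise [KMR+94].

We have not optimized the exponents. Over the integers, Theorem 1.1 with $M>nk$ gives $k\cdot\mathrm{poly}(\log nk,1/\epsilon)$ samples, which is weaker than the bound of [DKS16a]. In general, however, some polynomial dependence on $\log|G|$ and $1/\epsilon$ is needed, and so is the group structure.

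**Observation 1.4.**

1. *Learning fair products in $\mathbb Z_2^d$ to accuracy $1/5$ requires $\Omega(d)$ samples.*
2. *For small $\epsilon$, there is a fair sum in $\mathbb Z$ of entropy $O(\log(1/\epsilon))$ such that every fair sum $\epsilon$-close to it has $\Omega(1/\epsilon)$ terms.*
3. *There are arbitrarily large finite monoids $\mathcal M$ in which learning fair products to a fixed small accuracy requires $\Omega(\sqrt{|\mathcal M|})$ samples.*

The lower bounds are proved in Appendix A.

## 2 Definitions and Basic Tools

### 2.1 Definitions

Measures are finitely supported unless stated otherwise. Juxtaposition denotes convolution, and a group element $a$ also denotes the point mass at $a$. Thus, if $X\sim\mu$ and $Y\sim\kappa$ are independent, then $XY\sim\mu\kappa$ and $Xa\sim\mu a$. We write $\|\cdot\|$ for the $\ell_1$ norm and $I(\cdot\,;\cdot)$ for mutual information. Inequalities between measures are pointwise.

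**Definition 2.1.** For probability measures $\rho,\sigma$, let $d_{\mathrm{TV}}(\rho,\sigma)=\frac12\|\rho-\sigma\|$. With the convention $0/0=0$, let

$$\mathrm{He}(\rho,\sigma)=\sum_y\big(\sqrt{\rho(y)}-\sqrt{\sigma(y)}\big)^2,\qquad \Delta(\rho,\sigma)=\sum_y\frac{(\rho(y)-\sigma(y))^2}{\rho(y)+\sigma(y)}.$$

The *excess* of $\rho$ over $\sigma$ is $\mathrm{ex}(\rho,\sigma)=\|(\rho-2\sigma)_+\|$.

### 2.2 Basic results from probability

The following identity is the link between entropy and multiplication.

**Fact 2.2.** *If $X\sim\mu$ and $Y\sim\kappa$ are independent, then*

$$H(XY)-H(X)=I(Y;XY)=\mathbf E_{a\sim\kappa}\,\mathrm{KL}(\mu a\,\|\,\mu\kappa),$$
$$H(YX)-H(X)=I(Y;YX)=\mathbf E_{a\sim\kappa}\,\mathrm{KL}(a\mu\,\|\,\kappa\mu).$$

*Proof.* Multiplication by a fixed element is a bijection, so $H(XY\mid Y)=H(YX\mid Y)=H(X)$. □

Appendix B collects the comparisons between distances that we use, a martingale inequality for $\Delta$, and the standard theorem on hypothesis selection.

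## 3 A useful special case: fair factors

This section proves Theorem 1.3. We allow dice with $q$ faces and some extra randomness, because Section 4 needs that generality.

### 3.1 Ingredients from probability

**Lemma 3.1.** *Let $(V,A)$ and $(V',B)$ be independent pairs of random variables, with $V$ and $V'$ uniform on $\mathbb Z_q$. Then*

$$I(V'-V;\,A,B)\le4(q-1)\,I(V;A)\,I(V';B).$$

*Proof.* For a nontrivial character $\chi$ of $\mathbb Z_q$, put $r_\chi=\mathbf E[\chi(V)\mid A]$ and $r'_\chi=\mathbf E[\chi(V')\mid B]$. Since $\chi$ has mean zero and modulus one, $|r_\chi|$ is at most the $\ell_1$ distance from the conditional law of $V$ to the uniform law. Pinsker's inequality gives $\mathbf E|r_\chi|^2\le2I(V;A)$. Likewise $\mathbf E|r'_\chi|^2\le2I(V';B)$.

Given $(A,B)$, the variables $V,V'$ are independent. The conditional law of $V'-V$ therefore has Fourier coefficients $r'_\chi\overline{r_\chi}$. Its KL divergence from uniform is at most its chi-squared divergence, which is $\sum_{\chi\ne1}|r_\chi|^2|r'_\chi|^2$ by Parseval's identity. Take expectations and use the independence of $A$ and $B$. □

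### 3.2 Merging neighboring blocks

Suppose that $X_i=f_i(U_i,R_i)$, where $U_i$ is uniform on $\mathbb Z_q$, $R_i$ takes finitely many values, and all $2n$ variables are independent. Let $P=X_1\cdots X_n$.

**Definition 3.2.** Let $\Pi$ be a partition of $[n]$ into consecutive intervals $J_1,\dots,J_s$, called *blocks*. Put

$$V_j=U_{\min J_j},\qquad Y_j=\prod_{i\in J_j}X_i,$$

with the product taken in increasing order. Let $W_\Pi$ be the list of all differences $U_i-V_j$ with $i\in J_j$.

Conditioned on any value of $W_\Pi$, the $V_j$ are independent and uniform, the $R_i$ keep their distributions, and the $Y_j$ are independent. Each block is then driven by a single die $V_j$, together with its $R_i$'s. The average error caused by this conditioning is

$$\mathbf E_w\,\mathrm{KL}\big((P\mid W_\Pi=w)\,\big\|\,P\big)=I(W_\Pi;P).\tag{1}$$

This is zero when all blocks are singletons.

**Lemma 3.3.** *For every partition $\Pi$ into $s$ blocks there are numbers $\alpha_j,\beta_j\ge0$, with $\sum_j\alpha_j\le H(P)$ and $\sum_j\beta_j\le H(P)$, that have the following property. If $\Pi'$ is obtained by merging $J_j$ and $J_{j+1}$, then*

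$$I(W_{\Pi'};P)\le I(W_\Pi;P)+4(q-1)\,\alpha_j\beta_{j+1}.$$

*Proof.* Write $W=W_\Pi$, and set

$$\alpha_j=I(Y_j;\,Y_1\cdots Y_j\mid W),\qquad\beta_j=I(Y_j;\,Y_j\cdots Y_s\mid W).$$

Apply Fact 2.2 conditionally on $W$. Both sums telescope to $H(P\mid W)\le H(P)$.

Fix $j$ and let $D=V_{j+1}-V_j$. Knowing $W_{\Pi'}$ is equivalent to knowing $(W,D)$, so

$$I(W_{\Pi'};P)=I(W;P)+I(D;P\mid W).$$

Let $A=Y_1\cdots Y_j$ and $B=Y_{j+1}\cdots Y_s$. Split $W$ into the part $W^-$ from the first $j$ blocks and the remaining part $W^+$. The triples $(V_j,A,W^-)$ and $(V_{j+1},B,W^+)$ are independent. Since $P=AB$, Lemma 3.1 gives

$$I(D;P\mid W)\le I(D;\,A,W^-,B,W^+)\le4(q-1)\,I(V_j;A,W^-)\,I(V_{j+1};B,W^+).$$

Now $V_j$ is independent of $W^-$, and $W^+$ is independent of $(V_j,A,W^-)$. Hence $I(V_j;A,W^-)=I(V_j;A\mid W)$. Given $W$, the variables $V_j\to Y_j\to A$ form a Markov chain, so this quantity is at most $\alpha_j$. In the same way, $I(V_{j+1};B,W^+)\le\beta_{j+1}$. □

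### 3.3 Proof of Theorem 1.3

Take $q=2$, with no extra randomness, and write $H=H(P)$. Start with singleton blocks. Whenever there are $s>m$ blocks, Cauchy–Schwarz gives

$$\sum_{j=1}^{s-1}\sqrt{\alpha_j\beta_{j+1}}\le H.$$

So some $j$ has $\alpha_j\beta_{j+1}\le H^2/(s-1)^2$, and we merge blocks $j$ and $j+1$. By Lemma 3.3, the final partition satisfies

$$I(W_\Pi;P)\le4H^2\sum_{t\ge m}\frac1{t^2}\le\frac{8H^2}m.$$

By (1), some value $w$ makes the KL divergence at most $8H^2/m$. Given $W_\Pi=w$, each $Y_j$ is a function of the fair coin $V_j$. The conditioned product is the required $P'$, and Pinsker's inequality gives the total variation bound. □

The same argument applies to continuous groups, with closeness measured by a coupling.

**Corollary 3.4.** *Let $G$ be a compact group whose topology comes from a bi-invariant metric. Suppose that the ball of radius $\delta>0$ about the identity has Haar probability $e^{-h}<1$. Every fair product $P$ can be coupled with a fair product $P'$ of at most $\lceil4h^2/\epsilon^2\rceil$ factors so that $\mathrm{dist}(P,P')\le4\delta$ with probability at least $1-\epsilon$.*

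*Proof.* Let $X_0$ and $X_{n+1}$ be uniform on the ball, independent of each other and of $P$. In Lemma 3.3, attach $X_0$ to every prefix and $X_{n+1}$ to every suffix. Fact 2.2 holds for differential entropy relative to Haar measure, which is invariant on both sides. All the entropies involved lie in $[-h,0]$, so the $\alpha_j$ and the $\beta_j$ each sum to at most $h$.

The preceding proof now gives $d_{\mathrm{TV}}(X_0PX_{n+1},X_0P'X_{n+1})\le\epsilon$. Couple these two variables optimally. Each is within distance $2\delta$ of its middle factor. □

For $D\times D$ unitary matrices in operator norm and $\delta\le1$, a volume bound gives $h=O(D^2\log(2/\delta))$. The number of factors is then polynomial in $D$.

## 4 Proof of Main Structural Result

### 4.1 Intuition and Preparatory Work

Throughout this section $\kappa_i$ is the law of $X_i$, $q\ge2$ is an integer, and $h\ge\max\{1,H(P)\}$.

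Lemma 3.3 needs factors driven by a $q$-sided die. We would like to replace each $\kappa_i$ by the uniform distribution on $q$ samples from it. The danger is that a rare value, once sampled, receives probability $1/q$ and moves mass to places where $P$ has almost none. The next lemma shows that this requires the value to stand out against both the prefix and the suffix.

**Lemma 4.1.** *For probability measures $\mu,\kappa,\nu$ and any $a\in G$,*

$$\|(\mu a\nu-4\mu\kappa\nu)_+\|\le\mathrm{ex}(\mu a,\mu\kappa)\cdot\mathrm{ex}(a\nu,\kappa\nu).$$

*Proof.* Let $\mu'=(\mu a-2\mu\kappa)_+\,a^{-1}$ and $\nu'=(a\nu-2\kappa\nu)_+$. Their masses are the two excesses. We have $0\le\mu'\le\mu$, $\mu a\le2\mu\kappa+\mu'a$ and $a\nu\le2\kappa\nu+\nu'$. Therefore

$$\mu a\nu\le2\mu\kappa\nu+\mu'a\nu\le2\mu\kappa\nu+2\mu'\kappa\nu+\mu'\nu'\le4\mu\kappa\nu+\mu'\nu'.$$

The mass of $\mu'\nu'$ is the product of the two masses. □

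Let $\nu_i=\kappa_{i+1}\cdots\kappa_n$, with $\nu_n$ the point mass at the identity. Let $b_i=H(\kappa_i\nu_i)-H(\nu_i)$, so that $\sum_ib_i=H(P)\le h$.

**Definition 4.2** (Light and heavy values). A value $a$ of $X_i$ is *light* if $\mathrm{ex}(a\nu_i,\kappa_i\nu_i)>1/q$, and *heavy* otherwise. Let $p_i$ be the probability that $X_i$ is light. Let $\lambda_i$ be the law of $X_i$ conditioned on being light, or $\kappa_i$ if $p_i=0$.

By Markov's inequality, Fact B.1 and Fact 2.2, we have $p_i\le2q\,b_i$. Consequently

$$\sum_ip_i\le2qh.\tag{2}$$

**Definition 4.3** (The rounding experiment). For all $i\in[n]$ and $u\in\mathbb Z_q$, independently draw $z_{i,u}$ from $\kappa_i$ conditioned on being heavy. If $p_i=1$, use any point of the support. Put

$$\hat\kappa_i=\frac{1-p_i}q\sum_{u\in\mathbb Z_q}z_{i,u}+p_i\lambda_i.$$

The random measures $\hat\kappa_i$ are independent, and $\mathbf E\,\hat\kappa_i=\kappa_i$.

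**Lemma 4.4.** *Fix $i$ and a probability measure $\mu$. With expectations over $\hat\kappa_i$,*

$$\mathbf E\,\Delta(\mu\hat\kappa_i\nu_i,\ \mu\kappa_i\nu_i)\le\frac{36}q\,b_i+\frac{32}q\,\mathbf E\big[H(\mu\hat\kappa_i)-H(\mu)\big].$$

*Proof.* Drop the index $i$. The case $p=1$ is trivial, so assume $p<1$. Write $Q=\mu\kappa\nu$, $\hat Q=\mu\hat\kappa\nu$ and $Q_a=\mu a\nu$. For $a$ in the support of $\kappa$, split $Q_a-Q=S_a+T_a$, where

$$S_a=\min(Q_a,4Q)-Q,\qquad T_a=(Q_a-4Q)_+.$$

Then $\hat Q-Q=S+T$, with

$$S=\frac{1-p}q\sum_u(S_{z_u}-\mathbf E\,S_{z_u}),\qquad T=\frac{1-p}q\sum_u(T_{z_u}-\mathbf E\,T_{z_u}).$$

At every point of the support of $Q$,

$$\frac{(S+T)^2}{\hat Q+Q}\le\min\Big\{\frac{(S+T)^2}Q,\ |S+T|\Big\}\le\frac{4S^2}Q+2|T|.$$

For the last inequality, use the first entry of the minimum when $|S|\ge|T|$ and the second otherwise. Bound $\mathbf E\,S^2$ using the independence of the $z_u$, and bound $\mathbf E\|T\|$ by the triangle inequality. This gives

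$$\mathbf E\,\Delta(\hat Q,Q)\le\frac4q\sum_a\kappa(a)\sum_y\frac{S_a(y)^2}{Q(y)}+4\sum_{a\text{ heavy}}\kappa(a)\|T_a\|.\tag{3}$$

*The first term.* By Fact B.1 and data processing,

$$\sum_y\frac{S_a(y)^2}{Q(y)}\le9\,\mathrm{KL}(Q_a\|Q)\le9\,\mathrm{KL}(a\nu\|\kappa\nu).$$

By Fact 2.2, the first term of (3) is at most $36b/q$.

*The second term.* For heavy $a$, Lemma 4.1 and Fact B.1 give $\|T_a\|\le\frac2q\mathrm{He}(\mu a,\mu\kappa)$. So the second term of (3) is at most $\frac8q\mathbf E_{a\sim\kappa}\mathrm{He}(\mu a,\mu\kappa)$. It remains to show that

$$\mathbf E_{a\sim\kappa}\,\mathrm{He}(\mu a,\mu\kappa)\le4\,\mathbf E\big[H(\mu\hat\kappa)-H(\mu)\big].\tag{4}$$

For independent identically distributed vectors $v,v'$ and any fixed vector $w$, we have $\mathbf E\|v-w\|_2^2\ge\frac12\mathbf E\|v-v'\|_2^2$. Apply this to $v=\sqrt{\mu a}$ with $a\sim\hat\kappa$. Together with Facts 2.2 and B.1, it yields

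$$H(\mu\hat\kappa)-H(\mu)\ge\sum_a\hat\kappa(a)\,\mathrm{He}(\mu a,\mu\hat\kappa)\ge\frac12\sum_{a,a'}\hat\kappa(a)\hat\kappa(a')\,\mathrm{He}(\mu a,\mu a').$$

If $a$ and $a'$ are both heavy, the pairs $u\ne u'$ alone show that $\mathbf E[\hat\kappa(a)\hat\kappa(a')]\ge(1-1/q)\kappa(a)\kappa(a')$. If either is light, the expectation equals $\kappa(a)\kappa(a')$. Since $q\ge2$, the expected entropy gain is at least $\frac14\mathbf E_{a,a'\sim\kappa}\mathrm{He}(\mu a,\mu a')$. Convexity of $\mathrm{He}$ in its second argument gives (4). □

**Lemma 4.5.** *For some outcome of the rounding experiment, the measure $\hat P=\hat\kappa_1\cdots\hat\kappa_n$ satisfies $d_{\mathrm{TV}}(\hat P,P)\le21\sqrt{h/q}$ and $H(\hat P)\le3h$.*

*Proof.* The measures $Q_i=\hat\kappa_1\cdots\hat\kappa_i\nu_i$ form a martingale from $Q_0$, the law of $P$, to $Q_n=\hat P$. By concavity of entropy, $\mathbf E\,H(\hat P)\le H(P)\le h$.

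Apply Lemma 4.4 conditionally, with $\mu=\hat\kappa_1\cdots\hat\kappa_{i-1}$. The entropy gains telescope to $H(\hat P)$, so

$$\sum_i\mathbf E\,\Delta(Q_i,Q_{i-1})\le\frac{36h+32h}q=\frac{68h}q.$$

Proposition B.2 gives $\mathbf E\,\Delta(\hat P,P)\le272h/q$. By Markov's inequality, with probability at least $1/3$ both $\Delta(\hat P,P)\le816h/q$ and $H(\hat P)\le3h$ hold. Finish with $d_{\mathrm{TV}}\le\sqrt{\Delta/2}$. □

### 4.2 The Structural Result

*Proof of Theorem 1.2.* Take $q$ and $m$ as in the statement, and fix an outcome from Lemma 4.5.

**Representing the rounded factors.** Let $U_i$ be uniform on $\mathbb Z_q$, let $B_i$ be Bernoulli with mean $p_i$, and let $L_i\sim\lambda_i$, all independent. Put $\hat X_i=z_{i,U_i}$ if $B_i=0$, and $\hat X_i=L_i$ if $B_i=1$. Then $\hat X_i\sim\hat\kappa_i$. Section 3.2 applies to $\hat P=\hat X_1\cdots\hat X_n$, with $R_i=(B_i,L_i)$.

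**Choosing the blocks.** Write $p(J)=\sum_{i\in J}p_i$, and start with singleton blocks. When there are $s>m$ blocks, Lemma 3.3, the bound $H(\hat P)\le3h$ and (2) give

$$\sum_{j=1}^{s-1}\left(\frac{\alpha_j+\beta_{j+1}}{3h}+\frac{p(J_j)+p(J_{j+1})}{4qh}\right)\le3.$$

Merge a pair whose summand is at most $3/(s-1)$. For this pair $\alpha_j+\beta_{j+1}\le9h/(s-1)$, so the merge costs at most $81qh^2/(s-1)^2$.

The final partition therefore has at most $m$ blocks and satisfies $I(W_\Pi;\hat P)\le162qh^2/m$. Moreover, every block $J$ that is not a singleton satisfies

$$p(J)\le\theta:=\frac{12qh}m<\frac1q\le\eta.\tag{5}$$

By (1) and Pinsker's inequality, we can fix a value of $W_\Pi$ such that conditioning on it changes $\hat P$ by at most $9h\sqrt{q/m}$ in total variation. From now on the block products $Y_j$ are independent, and $U_i=V_j+w_i$ for $i\in J_j$, with constants $w_i$.

**Singleton blocks.** If $J_j=\{i\}$, then $Y_j$ takes values in the support of $X_i$. If $X_i$ is $\eta$-balanced, this support has at most $1/\eta\le q$ points, and we take it as $Z_j$. Otherwise the support lies in $\mathcal Kb$ for any of its points $b$, and we take $Z_j=\{b\}$.

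**Other blocks.** Put

$$Z_j=\Big\{\prod_{i\in J_j}z_{i,\,v+w_i}\ :\ v\in\mathbb Z_q\Big\}.$$

If $B_i=0$ throughout the block, then $Y_j\in Z_j$.

Suppose that exactly one index $i$ in the block has $B_i=1$. Then $0<p_i<\eta$ by (5). Since $p_i$ is the probability of a set of values of $X_i$, this variable is not $\eta$-balanced. Hence $L_iz^{-1}\in\mathcal K$, where $z=z_{i,U_i}$. Let $x$ and $y$ be the products of the factors before and after $i$ in the block. Then $xzy\in Z_j$, and

$$Y_j=xL_iy=\big(x\,L_iz^{-1}x^{-1}\big)(xzy)\in\mathcal KZ_j.$$

Two or more indices have $B_i=1$ with probability at most $p(J_j)^2/2\le\theta\,p(J_j)/2$. Whenever $Y_j\notin\mathcal KZ_j$, replace it by a fixed element of $Z_j$. This preserves independence. By (2), some replacement occurs with probability at most $\theta qh=12q^2h^2/m$.

**Concluding the proof.** Pad the product with identity factors until there are $m$ of them. The total error is at most

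$$21\sqrt{h/q}+9h\sqrt{q/m}+12q^2h^2/m.$$

By the choices of $q$ and $m$, each term is at most $\epsilon/3$. □

## 5 Learning Products of Independent Random Variables

We turn the structural results into small covers and apply hypothesis selection. Let $G$ be finite and put $h=\max\{1,\ln|G|\}$.

### 5.1 Fair products.

By Theorem 1.3, every fair product is within $\epsilon$ of one with $m=\lceil4h^2/\epsilon^2\rceil$ factors. There are at most $|G|^{2m}$ of these. Theorem B.3 selects one within $4\epsilon$ of the target from $O(mh/\epsilon^2)=O(h^3/\epsilon^4)$ samples. Rescaling $\epsilon$ proves part 3 of Theorem 1.1.

This argument needs only a known finite set that contains all products of consecutive values. It therefore also applies in infinite groups of polynomial growth, which include all finitely generated nilpotent groups [Wol68].

**Corollary 5.1.** *Let $A$ be a finite subset of a finitely generated group of polynomial growth, and let $n\ge2$ be given. Products of $n$ independent fair $A$-valued variables can be learned from $O_A(\log^3n/\epsilon^4)$ samples.*

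*Proof.* The product and all its block products lie in $\bigcup_{j\le n}A^j$, which has $n^{O_A(1)}$ elements. Use this set in place of $G$ above. □

### 5.2 Proof of Theorem 1.1

Part 2 is proved in Appendix A, so only part 1 remains. If no balanced factors are allowed, set $\eta=1$. Take $q$ and $m$ from Theorem 1.2.

For each $j\le m$, choose a list $Z_j$ of $q$ group elements. Then choose a distribution on $\mathcal KZ_j$ from an $(\epsilon/m)$-net in total variation. The set has at most $qK$ points, so the net can be taken to have at most $(3m/\epsilon)^{qK}$ members. Let $\mathcal C$ be the collection of all resulting products. Then

$$\ln|\mathcal C|\le mq\big(h+K\ln(3m/\epsilon)\big).$$

By Theorem 1.2 and subadditivity of total variation, every target is within $2\epsilon$ of a member of $\mathcal C$. Theorem B.3 finds a member within $7\epsilon$ of the target from

$$O\!\left(\frac{h^2q^3}{\epsilon^3}\Big(h+K\ln\frac{hq}\epsilon\Big)\right)\ \text{samples},\qquad\text{where }q=O\Big(\frac h{\epsilon^2}+\frac1\eta\Big).$$

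For $\eta=1$ this is $\tilde O\big((K+h)h^5/\epsilon^9\big)$. Rescaling $\epsilon$ completes the proof. □

The same learners tolerate a misspecified model. If the sampled distribution is at distance $\mathrm{opt}$ from the class, Theorem B.3 gives error $3\,\mathrm{opt}+O(\epsilon)$.

## A Proofs of the lower bounds

### A.1 Part 2 of Theorem 1.1

As in [DDS12], we hide an arbitrary distribution in rare events. Conjugation supplies the additional values.

Since $G$ is finite and is generated by $\bigcup\mathcal A$, every constant is an $\mathcal A$-product. Let $c=gab^{-1}g^{-1}\in\mathcal K$. If $X$ equals $a$ with probability $p$ and $b$ otherwise, then $gXb^{-1}g^{-1}$ is an $\mathcal A$-product with law $1+p(c-1)$.

For a distribution $\rho$ on $\mathcal K$, consider the compound Poisson law

$$F(\rho)=e^{-1/3}\sum_{j\ge0}\frac{\rho^j}{3^jj!}=\lim_{N\to\infty}\Big(\prod_{c\in\mathcal K}\Big(1+\frac{\rho(c)}{3N}(c-1)\Big)\Big)^N.$$

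The limit is the Lie product formula and is uniform in $\rho$. Thus $F(\rho)$ is approximated arbitrarily well by $\mathcal A$-products whose length does not depend on $\rho$. Since $\|\rho^j-\rho'^j\|\le j\|\rho-\rho'\|$,

$$\|F(\rho)-F(\rho')\|\ge e^{-1/3}\Big(\frac13-\sum_{j\ge2}\frac j{3^jj!}\Big)\|\rho-\rho'\|\ge\frac17\|\rho-\rho'\|.\tag{6}$$

Suppose that $s$ samples suffice to learn all $\mathcal A$-products. Choose $N$ so that the approximation above has total variation error at most $\min\{\epsilon,1/(100s)\}$.

Given samples from an unknown $\rho$, simulate $s$ samples from $F(\rho)$. This uses $s/3$ samples from $\rho$ in expectation, and more than $10s$ with probability at most $1/30$. Hence, with probability at least $2/3$, the simulation uses at most $10s$ samples and the learner's output is within $2\epsilon$ of $F(\rho)$.

Output the $\rho'$ for which $F(\rho')$ is closest to the learner's output. By (6), $d_{\mathrm{TV}}(\rho,\rho')\le28\epsilon$. Learning an arbitrary distribution on $K\ge2$ points to this accuracy requires $\Omega(K/\epsilon^2)$ samples. □

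### A.2 Observation 1.4

*Part 1.* The uniform distribution on a linear hyperplane of $\mathbb Z_2^d$ is a fair product. Choose the hyperplane at random. After at most $d/2$ samples, the posterior is uniform on at least $2^{d/2}-1$ hyperplanes. Their distributions have pairwise distance $1/2$, so a hypothesis is within $1/5$ of at most one of them.

*Part 2.* Take the sum of $n=\lceil1/\epsilon\rceil$ independent signs. Choose $t\in(0,\pi/2)$ with $\cos^nt=0.9$, so that $t^2=O(1/n)$. For a distribution on $\mathbb Z$, let $f$ be the modulus of its characteristic function, and put $R=f(2t)/f(t)^4$. For a fair sum whose $j$th term has values $2a_j$ apart,

$$f(t)=\prod_j|\cos a_jt|,\qquad R=\prod_j|1-\tan^4a_jt|.$$

The target has $R=1-O(\epsilon)$. So any $\epsilon$-close fair sum with $m$ terms has $f(t)\in[0.89,0.91]$ and $R=1-O(\epsilon)$, provided $\epsilon$ is small.

For such a sum, each $\tan^2a_jt$ is less than one, and $\sum_j\tan^2a_jt\ge-2\ln0.91>0.18$. Cauchy–Schwarz gives $\sum_j\tan^4a_jt\ge0.03/m$. Hence $R\le e^{-0.03/m}$, and $m=\Omega(1/\epsilon)$.

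*Part 3.* Let $\mathcal M$ consist of the $4N^2$ maps of $\{0,1\}\times\mathbb Z_N$ of the form $(b,x)\mapsto(\phi(b),x+\psi(b))$. Consider the following sequence of fair factors.

1. Set $b=1$.
2. Repeat $r$ times: with probability $1/2$, set $b=0$.
3. Add $ba$ to $x$, and set $b=0$.

This adds $a$ to $x$ with probability $2^{-r}$. Use $\lfloor2^r\rho(a)/3\rfloor$ copies for each $a\in\mathbb Z_N$. As $r\to\infty$, the total shift tends to $F(\rho)$. The reduction of Section A.1 gives a lower bound of $\Omega(N)$ samples. □

## B Tools from Probability

We use the data processing inequality, Pinsker's inequality $\|\rho-\sigma\|^2\le2\,\mathrm{KL}(\rho\|\sigma)$, and the convexity of $\mathrm{He}$. We also use the subadditivity of total variation distance over independent factors.

**Fact B.1.** *For probability measures $\rho,\sigma$,*

$$\mathrm{He}(\rho,\sigma)\le\mathrm{KL}(\rho\|\sigma),\qquad d_{\mathrm{TV}}(\rho,\sigma)\le\sqrt{\Delta(\rho,\sigma)/2},\qquad\mathrm{ex}(\rho,\sigma)\le2\,\mathrm{He}(\rho,\sigma),$$

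$$\sum_y\frac{(\min\{\rho(y),4\sigma(y)\}-\sigma(y))^2}{\sigma(y)}\le9\,\mathrm{He}(\rho,\sigma).$$

*Proof.* The first inequality is standard, and the second is Cauchy–Schwarz. The other two follow from

$$(x-2)_+\le2(\sqrt x-1)^2\qquad\text{and}\qquad(\min\{x,4\}-1)^2\le9(\sqrt x-1)^2,$$

which hold for all $x\ge0$. □

**Proposition B.2.** *Let $Q_0,\dots,Q_n$ be a martingale of probability measures, with $Q_0$ deterministic and finitely supported. Then*

$$\mathbf E\,\Delta(Q_n,Q_0)\le4\sum_{i=1}^n\mathbf E\,\Delta(Q_i,Q_{i-1}).$$

*Proof.* Almost surely every $Q_i$ is supported within the support of $Q_0$. Let $\varphi(u)=(u-1)^2/(u+1)$, so that $\Delta(Q_i,Q_0)=\sum_yQ_0(y)\,\varphi(Q_i(y)/Q_0(y))$. For $u,v\ge0$,

$$\varphi(v)-\varphi(u)-\varphi'(u)(v-u)=\frac{4(v-u)^2}{(u+1)^2(v+1)}\le\frac{4(v-u)^2}{u+v}.$$

Take $u=Q_{i-1}(y)/Q_0(y)$ and $v=Q_i(y)/Q_0(y)$. The linear term has conditional expectation zero. Multiply by $Q_0(y)$, take expectations, and sum over $y$ and $i$. □

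**Theorem B.3** (Hypothesis selection, [DL01, Chapters 6–7]). *Let $\mathcal C$ be a known collection of $N$ distributions on a countable set. There is an algorithm that takes $O(\log(N+1)/\epsilon^2)$ samples from an arbitrary distribution $P$. With probability at least $9/10$, it returns $Q\in\mathcal C$ such that*

$$d_{\mathrm{TV}}(P,Q)\le3\min_{Q'\in\mathcal C}d_{\mathrm{TV}}(P,Q')+\epsilon.$$
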